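\documentclass{llncs}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newcommand{\CS}{\mathcal{S}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\rep}{\mathrm{rep}}
\newcommand{\rank}{\mathrm{rank}}
\newcommand{\last}{\mathrm{last}}
\newcommand{\out}{\mathrm{out}}
\newcommand{\nxt}{\mathrm{next}}
\newcommand{\pos}{\mathrm{pos}}
\newcommand{\lo}{\mathrm{lo}}
\newcommand{\hi}{\mathrm{hi}}
\newcommand{\NC}{\mathsf{NC}}
\newcommand{\PT}{\mathsf{P}}
\newcommand{\PSPACE}{\mathsf{PSPACE}}
\newcommand{\DSPACE}{\mathsf{DSPACE}}

\begin{document}
\title{Conditional Depth and Space Lower Bounds for Decompression in Abstract Numeration Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
An abstract numeration system compresses a string of a regular language to its rank. For every fixed regular language this is known to take logarithmic depth. We study decompression from an $n$-bit rank and show the following:
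1) depth $O(\log^2 n)$ suffices for languages of integer growth, a class containing the languages of primitive automata with integer index;
2) decompression for certain fixed factorial languages of this class simulates layered circuits, and is not in $\NC^1$ for one of them unless all circuits of size $s$ can be reduced to depth $O(s^\epsilon)$ for every $\epsilon>0$;
3) for each $\gamma<2$, one of these languages cannot be decompressed in depth (respectively, space) $O(\log^\gamma n)$, unless for some $\alpha<1$ circuits of depth $d$ and size $d^{O(1)}$ can be simulated in depth (respectively, space) $O(d^\alpha)$; and
4) decompression is $\PT$-complete for a fixed deterministic one-counter language.
\end{abstract}

\section{Introduction}\label{sec:introduction}
A string of a known language can be stored as its position in that language. Goldberg and Sipser studied this form of compression under the name {\it ranking} \cite{GS}. For regular languages it is the {\it abstract numeration system} (ANS) of Lecomte and Rigo \cite{LR}. Sin'ya developed ANSs into a compression method, determined its compression ratio, and gave a block-based version for factorial languages \cite{Sinya}. His algorithms treat one letter at a time, and his bound for decompression is larger than his bound for compression. We ask how far the two directions can be improved in parallel time and in memory.

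For compression the answer is known. Bertoni, Bruschi and Goldwurm reduced ranking in a regular language to integer division \cite{BBG}, which lies in logspace-uniform $\NC^1$ \cite{CDL}. Huynh placed ranking in $\NC^2$ for a class containing the unambiguous context-free languages \cite{Huynh}. Algorithms for the inverse map, {\it unranking}, were studied by Choffrut and Goldwurm \cite{CG}, and Shallit and Swart treated the related problem of finding a letter of an iterated morphism \cite{SS}. Greedy decoding is $\PT$-complete when the weights belong to the input, as for superincreasing knapsacks \cite{KR} and straight-line grammars \cite{LL}. A fixed regular language, however, has fixed weights. For such a language we know of no earlier hardness result beyond the $\NC^1$-hardness of running a finite automaton \cite{Barrington}.

This paper has four results. First, unranking has depth and space $O(\log^2 n)$ when the counting functions of the language have a simple, strictly dominant integer root (Theorem \ref{thm:upper}, \S\ref{sec:algorithm}). Second, we construct factorial languages of this kind whose unranking executes layered programs (Theorem \ref{thm:simulation}, \S\ref{sec:simulation}). Third, we show that any improvement of the exponent $2$ for all these languages would give a polynomial saving in depth, or in space, for arbitrary circuits whose size is polynomial in their depth (Theorem \ref{thm:lower}, \S\ref{sec:lower}). In particular, if decompression were always in logspace-uniform $\NC^1$, as compression is, then $\PT\subseteq\DSPACE(n^\epsilon)$ for every $\epsilon>0$. Fourth, one counter is enough to make decompression $\PT$-complete (Theorem \ref{thm:counter}, \S\ref{sec:counter}).

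The lower bounds for regular languages are conditional. By Theorem \ref{thm:upper}, an unconditional superlogarithmic depth bound for our languages would separate $\NC^1$ from $\NC^2$.

The construction uses the eigenvalues that do not affect the compression ratio. That ratio depends only on the largest eigenvalue $B>1$ of the automaton and on the target system \cite[Theorem 2]{Sinya}. If $B^{\rho}$ is another eigenvalue, with $\rho<1$, then the letter chosen at position $j$ can alter digit $\rho j$ of the remaining rank, which the decompressor reads later. Several eigenvalues of this form turn the rank into a grid of communicating processors.

\section{Preliminaries}\label{sec:preliminaries}

\subsection{Abstract numeration systems}
Let $L$ be an infinite language over an ordered alphabet. The {\it radix order} compares strings by length and then lexicographically. In the ANS $\CS$ on $L$, the number $\val_\CS(w)$ counts the strings of $L$ that precede $w\in L$, and $\rep_\CS$ is the inverse map. The language is regular except in \S\ref{sec:counter}.

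We write $C_L(j)$ for the number of strings of length $j$ in $L$, and $C_L^{\leq}(j)$ for the number of length at most $j$. Letters are indexed from the right, so that in $w=w_{\ell-1}\cdots w_0$ exactly $j$ letters follow {\it position} $j$. Let $\rank_L(w)$ count the strings of $L$ that have length $\ell$ and precede $w$, and let $u^{-1}L=\{z\mid uz\in L\}$. Classifying these strings by their first difference from $w$ gives the standard formula \cite{LR}
\begin{equation}\label{eq:rank}
\rank_L(w)=\sum_{j=0}^{\ell-1}\ \sum_{\sigma<w_j} C_{(w_{\ell-1}\cdots w_{j+1}\sigma)^{-1}L}(j).
\end{equation}
Moreover, $\val_\CS(w)=C_L^{\leq}(\ell-1)+\rank_L(w)$.

Numbers are written in binary. Thus $\val_\CS$ ({\it compression}) and $\rep_\CS$ ({\it decompression}) are the base conversions of \cite{Sinya} between $\CS$ and the binary system. Grouping bits gives the conversions for any base that is a power of two. The complexity of $\rep_\CS(x)$ is measured in the number $n$ of bits of $x$, with leading zeros allowed.

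\begin{definition}\label{def:growth}
A regular language has {\it integer growth} if it has a trim deterministic automaton with the following property. There are an integer $B\geq2$, a real $\mu<B$ and positive rationals $c_q$ such that, for every state $q$, the number $C_q(j)$ of strings of length $j$ accepted from $q$ satisfies
\[
C_q(j)=c_qB^j+O(\mu^j).
\]
\end{definition}

By the Perron--Frobenius theorem, this holds whenever the adjacency matrix is primitive and its largest eigenvalue, the {\it index}, is an integer $B\geq2$. A language is {\it factorial} if it contains all substrings of its strings.

\subsection{Circuits and space}
Circuits have binary AND and OR gates, NOT gates and constants. Their size includes the input nodes. Circuit families, including $\NC^1$, are nonuniform unless we say otherwise, and {\it uniform} means logspace-uniform.

We use the following standard facts. Iterated addition, comparison, running a fixed finite transducer \cite{LF}, and conversion between fixed integer bases \cite{CDL} are in uniform $\NC^1$. A circuit of depth $d$ and size $s$ can be evaluated in space $O(d+\log s)$ \cite{Borodin}. A constant number of space-bounded computations can be composed by recomputing intermediate bits on demand.

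\begin{proposition}[Barrington \cite{Barrington}]\label{prop:barrington}
For every circuit of depth $d$ and size $s$ with one output, there is a list of at most $4^d$ triples $(z,\pi_0,\pi_1)$, where $z$ is a variable and $\pi_0,\pi_1$ are permutations of $\{1,\ldots,5\}$, with the following property. Applying the permutations $\pi_z$ in order to the point $1$ gives $1$ if and only if the circuit outputs $0$. The list can be produced in space $O(d+\log s)$.
\end{proposition}

\section{A parallel algorithm for decompression}\label{sec:algorithm}
We begin with the upper bound against which the lower bounds are measured. The dominant terms of the counting functions determine a constant fraction of the output, up to three possibilities.

\begin{theorem}\label{thm:upper}
If $\CS$ is an ANS on a language of integer growth, then $\rep_\CS$ has uniform circuits of polynomial size and depth $O(\log^2n)$. Hence it is computable in space $O(\log^2n)$.
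\end{theorem}

\begin{proof}
We may assume $\mu>1$. Choose an integer $\Lambda\geq1$ such that all $a_q=\Lambda c_q$ are integers. Write $qu$ for the state reached from $q$ by $u$; sums over letters range over defined transitions. The recurrence $C_q(j+1)=\sum_\sigma C_{q\sigma}(j)$ implies
\begin{equation}\label{eq:eigen}
Ba_q=\sum_\sigma a_{q\sigma}.
\end{equation}

The string $\rep_\CS(x)$ has length $O(n)$. Repeated squaring of the adjacency matrix gives all the required numbers $C_q(j)$ in depth $O(\log^2n)$. Additions and comparisons then give the length of the string and its rank within that length. We build the rest of the circuit separately for each possible length.

Suppose that we have $q$, $j$ and $r$, and seek the string $z$ of rank $r$ among those of length $j$ accepted from $q$. Let $u$ be readable from $q$, with $|u|\leq j$. The ranks of the strings beginning with $u$ form an interval $[\lo(u),\hi(u))$. Here $\lo(u)$ is the part of the sum \eqref{eq:rank} contributed by $u$, and $\hi(u)=\lo(u)+C_{qu}(j-|u|)$. We can therefore test in depth $O(\log n)$ whether $u$ is a prefix of $z$.

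Define $\lo^*(u)$ and $\hi^*(u)$ by replacing every term $C_p(i)$ in these sums with $a_pB^i$. The errors form a geometric series, so there is a constant $K$ with
\[
|\Lambda\,\lo(u)-\lo^*(u)|\leq K\mu^j,\qquad |\Lambda\,\hi(u)-\hi^*(u)|\leq K\mu^j.
\]
Fix $\theta<1$ with $B^\theta>\mu$ and put $t=\lceil\theta j\rceil$. When $j$ exceeds a constant, $t<j$ and $K\mu^j<B^t$. By \eqref{eq:eigen}, the intervals $[\lo^*(u),\hi^*(u))$ with $|u|=j-t$ partition $[0,a_qB^j)$. They are nonempty and their endpoints are multiples of $B^t$. For the prefix $u$ of $z$ of this length,
\[
\lo^*(u)-B^t<\Lambda r<\hi^*(u)+B^t.
\]
Consequently $[\lo^*(u),\hi^*(u))$ contains $yB^t$ for one of the three integers $y$ with $|y-\lfloor\Lambda r/B^t\rfloor|\leq1$.

Given $y\in[0,a_qB^{j-t})$, a finite transducer finds the string whose interval contains $yB^t$. Its states are the pairs $(p,e)$ with $0\leq e<a_p$. It starts in $(q,\lfloor y/B^{j-t}\rfloor)$ and reads the lowest $j-t$ base-$B$ digits of $y$, most significant first. On a digit $g$ it outputs the letter $\sigma$ for which
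\[
e'=Be+g-\sum_{\sigma'<\sigma}a_{p\sigma'}
\]
lies in $[0,a_{p\sigma})$, and moves to $(p\sigma,e')$. By \eqref{eq:eigen} there is exactly one such letter.

Thus in depth $O(\log n)$ we compute at most three candidates, select the true prefix $u$, and replace $(q,j,r)$ with $(qu,t,r-\lo(u))$. After $O(\log n)$ rounds $j$ is bounded, and a table supplies the remaining letters. \qed
\end{proof}

\section{ANSs and computation}\label{sec:computation}
In this section we construct strings that record a computation, but whose ranks can be written down without performing it.

\subsection{Scripts and their ranks}\label{sec:scripts}
Fix $k\geq1$. Let $Q=\{1,\ldots,5\}\times\{0,1\}$ and $q_0=(1,0)$. A {\it command} $f$ is a pair of maps
\[
\out_f:Q\to\{0,\ldots,k\},\qquad \nxt_f:Q\times\{0,1\}\to Q.
\]
We identify the commands with the numbers $1,\ldots,G$. Let $p_1,\ldots,p_k$ be the first $k$ primes. Choose a prime $b>p_k$ such that $B=2^b\geq5G+5$.

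Suppose that for $0\leq i\leq k$ we have {\it side languages} $W_i,V_i$ and a function $\omega_i$ satisfying
\begin{equation}\label{eq:side}
C_{W_i}(j)=2B^j-\omega_i(j),\qquad C_{V_i}(j)=\tfrac12\bigl(B^j+\omega_i(j)\bigr),
\end{equation}
where $\omega_i(0)=1$ for all $i$, and $\omega_0(j)=0$ for $j\geq1$. Take letters $(q,e)$ with $q\in Q$ and $0\leq e<B$, ordered by $e$ when $q$ is fixed. Define languages $L_q$, by induction on length, through
\[
L_q=\{\varepsilon\}\cup\bigcup_{0\leq e<B}(q,e)\,X_{q,e}.
\]
For each command $f$, with $i=\out_f(q)$, five of the continuations are
\begin{equation}\label{eq:table}
\begin{array}{c|ccccc}
e & \ 5f\ & 5f+1 & 5f+2 & \ 5f+3\ & \ 5f+4\\ \hline
X_{q,e}\ & W_i & \ L_{\nxt_f(q,0)}\ & \ L_{\nxt_f(q,1)}\ & V_i & V_i
\end{array}
\end{equation}
For all other $e$, including $e=0,\ldots,4$, we put $X_{q,e}=L_{q_0}$. Since $C_{W_i}(j)+2C_{V_i}(j)=3B^j$, induction on $j$ shows that each group \eqref{eq:table} has $5B^j$ continuations of length $j$, and that
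\begin{equation}\label{eq:count}
C_{L_q}(j)=B^j.
\end{equation}

\begin{definition}\label{def:script}
A {\it script} is a sequence of commands $f_{\ell-1},\ldots,f_0$ with $\ell\geq1$. Its {\it run} starts in state $q_0$, with tape bits $y_{\ell-1},\ldots,y_0$ equal to $0$, and visits the positions $j=\ell-1,\ldots,0$. On reaching position $j$ in state $q$, it does the following.
\begin{enumerate}
\item It records the letter $(q,5f_j+1+y_j)$.
\item If $j\geq1$ and $i=\out_{f_j}(q)\neq0$, it sets $y_t=1$, where $B^t=\omega_i(j)$.
\item It changes its state to $\nxt_{f_j}(q,y_j)$.
\end{enumerate}
The run is {\it proper} if in Step 2 there is always such an integer $t$ with $0\leq t<j$, and no tape bit is set twice. The recorded string, which belongs to $L_{q_0}$, is the {\it trace}.
\end{definition}

\begin{lemma}\label{lem:trace}
If the run of $f_{\ell-1},\ldots,f_0$ is proper, then its trace $w$ satisfies
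\[
\rank_{L_{q_0}}(w)=\sum_{j=0}^{\ell-1}(5f_j+2)B^j-1.
\]
\end{lemma}

\begin{proof}
Let $q$ be the state on reaching position $j$, and let $i_j=\out_{f_j}(q)$. In \eqref{eq:rank}, the letters $(q,e)$ with $e<5f_j$ contribute $5f_jB^j$. The letter $(q,5f_j)$ contributes $2B^j-\omega_{i_j}(j)$, and $(q,5f_j+1)$ contributes $B^j$ exactly when $y_j=1$. Therefore
\[
\rank_{L_{q_0}}(w)=\sum_j(5f_j+2)B^j+\sum_jy_jB^j-\sum_j\omega_{i_j}(j).
\]
In a proper run, the writes correspond one-to-one to the tape bits equal to $1$. Hence $\sum_{j\geq1}\omega_{i_j}(j)=\sum_jy_jB^j$. The remaining term is $\omega_{i_0}(0)=1$. \qed
\end{proof}

\subsection{A family of factorial languages}\label{sec:languages}
Put $\beta_0=0$ and $\beta_i=2^{p_i}$ for $1\leq i\leq k$.

\begin{definition}\label{def:graph}
The directed multigraph $\Gamma_k$ has the vertices of $Q$ and further vertices $\mathsf W_i,\mathsf V_i$ for $0\leq i\leq k$. Its edges are as follows.
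\begin{itemize}
\item A vertex $q\in Q$ has the $B$ edges $(q,e)$. Such an edge leads to $\mathsf W_i$, $\mathsf V_i$ or $q'$ according as $X_{q,e}$ is $W_i$, $V_i$ or $L_{q'}$.
\item The vertex $\mathsf W_i$ has $\beta_i$ loops and $2(B-\beta_i)$ edges to $q_0$.
\item The vertex $\mathsf V_i$ has $\beta_i$ loops and $(B-\beta_i)/2$ edges to $q_0$.
\end{itemize}
Let $\Pi_k$ be the set of all finite paths of $\Gamma_k$, read as strings of edges. Order the edges by their source, with $q_0$ first, and then by number. We write $\CS_k$ for the ANS on $\Pi_k$, and $\last_k(x)$ for the last letter of $\rep_{\CS_k}(x)$, where $x\geq1$.
\end{definition}

Let $W_i$ and $V_i$ be the sets of paths starting at $\mathsf W_i$ and $\mathsf V_i$, and let $\omega_i(j)=\beta_i^j$, with $0^0=1$. Then \eqref{eq:side} and \eqref{eq:count} hold by simultaneous induction on $j$, because
\begin{align*}
\beta(2B^j-\beta^j)+2(B-\beta)B^j&=2B^{j+1}-\beta^{j+1},\\
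\beta(B^j+\beta^j)+(B-\beta)B^j&=B^{j+1}+\beta^{j+1}.
\end{align*}
Summing over all vertices gives
\begin{equation}\label{eq:total}
C_{\Pi_k}(j)=10B^j+\tfrac12\sum_{i=0}^k(5B^j-\beta_i^j)\qquad(j\geq1).
\end{equation}
Adding an initial state to $\Gamma_k$ gives a trim deterministic automaton for $\Pi_k$. So $\Pi_k$ has integer growth, and it is clearly factorial. Paths from $q_0$ come first within each length. By Lemma \ref{lem:trace}, the trace of a proper run is therefore $\rep_{\CS_k}(x)$ for
\begin{equation}\label{eq:x}
x=C^{\leq}_{\Pi_k}(\ell-1)-1+\sum_{j=0}^{\ell-1}(5f_j+2)B^j.
\end{equation}

\begin{example}
Let $k=2$. Since $\beta_1^j=B^{2j/b}$ and $\beta_2^j=B^{3j/b}$, position $b^2t$ can write to $2bt$ or to $3bt$. From $2bt$ one can write to $4t$ or $6t$, and from $3bt$ to $6t$ or $9t$. The two routes to $6t$ close a square of a two-dimensional grid, and each value of $t$ gives a copy of this square.
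\end{example}

\subsection{Simulation of layered programs}\label{sec:simulation}
\begin{definition}
A {\it layered program} has Boolean inputs and one-bit registers. The registers are initially $0$ and are arranged in layers $0,\ldots,D-1$. The program is a sequence of instructions $R\leftarrow g$. Here $g$ is a circuit whose variables are inputs or registers in layers below that of $R$. A register may be assigned many times. The output is the final content of a designated register.
\end{definition}

\begin{theorem}[The simulation theorem]\label{thm:simulation}
Fix $k\geq1$. Consider a layered program with $D$ layers of at most $h^k$ registers each, and with $I\geq1$ instructions of depth at most $d$. There is a map from its inputs $z$ to $n$-bit numbers $x(z)$, with
\[
\log n=O(\log I+d+hD),
\]
such that the program outputs $1$ if and only if $\last_k(x(z))$ belongs to a fixed set of letters. The map has a circuit of depth $O(\log n)$. This circuit can be constructed in space $O(\log n)$ plus space logarithmic in the length of the program.
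\end{theorem}

\begin{proof}
We first run the program on a grid, and then turn the grid into a script.

\smallskip\noindent{\it The grid.}
Let $E=hD$. Each {\it cell} $\nu\in\{0,\ldots,E\}^k$ holds a state $(v,m)\in Q$, initially $q_0$. Its {\it value} is $0$ if $v=1$, and is $1$ otherwise. We allow two kinds of move. A {\it local move} applies a map $Q\to Q$ to one cell. A {\it transfer} copies the component $m$ of a cell $\nu$ to the component $m$ of the cell $\nu+\mathbf e_i$, where $\mathbf e_i$ is a unit vector.

Place the registers of layer $r$ in distinct cells of $\{rh,\ldots,rh+h-1\}^k$. Every register is then coordinatewise below all registers of higher layers, and below the corner $(E,\ldots,E)$. To {\it fetch} a register to one of those cells, set its component $m$ to its value, and perform at most $kE$ transfers along an increasing path. Fetching changes no component $v$.

To execute $R\leftarrow g$, set $v=1$ in the cell of $R$, and go through the triples that Proposition \ref{prop:barrington} gives for $g$. If the variable of a triple is an input, apply the permutation selected by that input to $v$. If it is a register, fetch it to $R$ and apply $\pi_m$ to $v$. Afterwards the value of $R$ is that of $g$, and all other values are unchanged. After the last instruction, fetch the output register to the corner and set $v=1+m$ there.

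This takes $T\leq(I+1)(4^d+1)(kE+2)$ moves, which we number $1,\ldots,T$. The inputs affect only the maps used in local moves, and each map depends on at most one input.

\smallskip\noindent{\it The positions.}
For each cell $\nu$ and each $0\leq\tau\leq T$, define
\[
\lambda_\nu=\prod_{i=1}^kp_i^{\nu_i}b^{E-\nu_i},\qquad M=(T+1)b^{kE},\qquad \pos(\nu,\tau)=\lambda_\nu(M-\tau).
\]
By unique factorization, the $\lambda_\nu$ are distinct positive integers. They are at most $b^{kE}$, so $\lambda_\nu T<M$ and
\begin{equation}\label{eq:interval}
(\lambda_\nu-1)M<\pos(\nu,\tau)\leq\lambda_\nu M.
\end{equation}
Thus different cells occupy disjoint intervals of positive positions. Within an interval, a run meets the times $\tau$ in increasing order. Since $b\lambda_{\nu+\mathbf e_i}=p_i\lambda_\nu$, we also have
\begin{equation}\label{eq:write}
\beta_i^{\,\pos(\nu,\tau)}=B^{\,\pos(\nu+\mathbf e_i,\tau)}.
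\end{equation}

\smallskip\noindent{\it The script.}
Its length is $\ell=b^{kE}M+1$. A command keeps the state and does not write, except as specified here.
\begin{itemize}
\item The command at $\pos(\nu,0)$ resets the state to $q_0$.
\item If move $\tau$ is a local move at $\nu$, the command at $\pos(\nu,\tau)$ applies its map to the state.
\item If move $\tau$ is a transfer from $\nu$ to $\nu+\mathbf e_i$, the command at $\pos(\nu,\tau)$ has $\out(v,m)=i\cdot m$. The command at $\pos(\nu+\mathbf e_i,\tau)$ has $\nxt((v,m),y)=(v,y)$.
\end{itemize}
By \eqref{eq:write}, a transfer writes to $\pos(\nu+\mathbf e_i,\tau)$ exactly when the run reaches $\pos(\nu,\tau)$ with $m=1$. The target is a smaller position, and different transfers have different targets. The run is therefore proper.

We claim that, for every $\nu$, the run leaves $\pos(\nu,\tau)$ in the state that cell $\nu$ has after $\tau$ moves. The resets give the case $\tau=0$. Suppose the claim holds for $\tau-1$. By \eqref{eq:interval}, no command strictly between $\pos(\nu,\tau-1)$ and $\pos(\nu,\tau)$ changes the state. So the run reaches $\pos(\nu,\tau)$ in the state of $\nu$ after $\tau-1$ moves. This settles every cell except the receiver of a transfer. The receiver finds on the tape the component $m$ of the sender, and copies it. The claim follows by induction.

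The corner has the smallest $\lambda_\nu$, so it is visited last. The run thus reaches position $0$ in the final state $(v,m)$ of the corner. This state is the source of the last letter of the trace, and the output is $1$ exactly when $v\neq1$.

Let $x(z)$ be the number \eqref{eq:x} for this script. It has $n=O(\ell)$ bits, and $\log\ell=O(\log I+d+hD)$. Each base-$B$ digit $5f_j+2$ depends on at most one input, so the circuit for $x(z)$ is a single addition of a constant. The constant is computable in space $O(\log n)$ from \eqref{eq:total}. The moves and positions can be generated with Proposition \ref{prop:barrington} and counters of $O(\log n)$ bits. \qed
\end{proof}

\section{Lower bounds for regular languages}\label{sec:lower}
Substituting the instructions of a layered program into one another gives depth $dD$, whereas $\log n$ in Theorem \ref{thm:simulation} grows only like $d+hD$. A shallow decompressor therefore shortens circuits. Its result can in turn serve as an instruction, so the saving can be repeated. Repeated use of an assumed speedup is a familiar method; see, for example, \cite{LW}.

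For $g:\{0,1\}^N\to\{0,1\}$, let $g^{\diamond N}$ be the function computed by the complete $N$-ary tree of height $N$ with $g$ at each internal node and distinct variables at the leaves.

\begin{theorem}[The speedup theorem]\label{thm:lower}
Let $\gamma\geq1$, $c\geq1$ and $\epsilon>0$ be constants.
\begin{enumerate}
\renewcommand{\labelenumi}{(\roman{enumi})}
\item If $\last_k$ has depth $O(\log n)$ for a given $k$, then every circuit of size $s$ has an equivalent circuit of depth $O(s^{1/k+\epsilon})$.
\item If every $\last_k$ has depth $O(\log^\gamma n)$, then every circuit of depth at most $d$ and size at most $d^c$ has an equivalent circuit of depth $O(d^{\gamma-1+\epsilon})$.
\item Under the assumption of (ii), $g^{\diamond N}$ has depth $O(N^{\gamma+\epsilon})$ for every $g$.
\item If every $\last_k$ is computable in space $O(\log^\gamma n)$, then circuits of depth at most $d$ and size at most $d^c$ can be evaluated in space $O(d^{\gamma/2+\epsilon})$.
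\item If every $\last_k$ is in uniform $\NC^1$, then $\PT\subseteq\DSPACE(n^\epsilon)$, and in particular $\PT\neq\PSPACE$.
\end{enumerate}
\end{theorem}

\begin{proof}
Suppose that $\last_k$ has depth $O(\log^\gamma n)$. By Theorem \ref{thm:simulation}, a layered program with the parameters given there is equivalent to a circuit of depth
\begin{equation}\label{eq:depth}
O\bigl((\log I+d+hD)^\gamma\bigr).
\end{equation}

Now take a circuit of depth at most $d$ and size $s\leq d^c$. Let $F:\{0,1\}^s\to\{0,1\}^s$ update all its gates simultaneously, leaving the input nodes unchanged. For $t\geq d$, the iterate $F^t$ gives every gate its correct value, whatever values the gates had initially. Let $\Delta(t)$ be the least depth in which all coordinates of $F^t$ can be computed. Then $\Delta(1)\leq1$.

Each coordinate of $F^{tD}$ is the output of a program with $D$ layers of $s$ registers, in which each layer applies $F^t$ once. Put $\eta=c/k$ and $h=\lceil d^\eta\rceil$, so that $s\leq h^k$. There are $sD$ instructions, and $\log(sD)=O(hD)$. Hence \eqref{eq:depth} gives
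\begin{equation}\label{eq:recurrence}
\Delta(tD)=O\bigl((\Delta(t)+d^\eta D)^\gamma\bigr).
\end{equation}
Suppose that a constant $\alpha>0$ and an integer $r\geq1$ are such that the numbers $\alpha_i=\alpha\gamma^{i-r}$ satisfy
\begin{equation}\label{eq:exponents}
\alpha_0>\eta,\qquad\sum_{i=0}^{r-1}(\alpha_i-\eta)\geq1.
\end{equation}
Put $D_i=\lceil d^{\alpha_i-\eta}\rceil$, $t_0=1$ and $t_{i+1}=t_iD_i$. Induction with \eqref{eq:recurrence} gives $\Delta(t_i)=O(d^{\alpha_i})$ for $0\leq i\leq r$. By \eqref{eq:exponents} we have $t_r\geq d$. The original circuit therefore has an equivalent of depth $O(d^\alpha)$.

For (i), take $\gamma=c=1$, $d=s$, $\alpha=1/k+\epsilon$ and $r=\lceil1/\epsilon\rceil$.

For (ii), take $\alpha=\gamma-1+\epsilon$. The series $\sum_{i\geq1}\alpha\gamma^{-i}$ diverges if $\gamma=1$, and otherwise has sum $\alpha/(\gamma-1)>1$. Choose $r$ with $\sum_{i<r}\alpha_i>1$. Then \eqref{eq:exponents} holds for all sufficiently large $k$.

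For (iii), use $N$ layers of $N$ registers and evaluate the tree in postorder. A node of height $r+1$ that is the $i$-th child of its parent is stored in register $i$ of layer $r$, and the root is stored in the top layer. No value is overwritten before its parent has used it. There are at most $N^N$ instructions, each of depth $O(N)$ by disjunctive normal form. With $h=\lceil N^{1/k}\rceil$, the bound \eqref{eq:depth} is $O(N^{\gamma(1+1/k)})$. Choose $k\geq\gamma/\epsilon$.

For (iv), use the program for $F^{tD}$ with $t=D=\lceil\sqrt d\,\rceil$, where $F^t$ is computed by $t$ copies of $F$. Theorem \ref{thm:simulation} gives $\log n=O(d^{1/2+c/k})$, and each bit of $x(z)$ is computable within this much space. Run the algorithm for $\last_k$, recomputing its input bits on demand. It uses space $O(d^{\gamma(1/2+c/k)})$. Choose $k\geq\gamma c/\epsilon$.

For (v), return to the proof of (i). Under the uniformity assumption, each of its $r$ stages transforms the circuits for $F^{t_i}$ into circuits for $F^{t_{i+1}}$ in space $O(s^\alpha)$. All these circuits have size $2^{O(s^\alpha)}$. Composing the stages and evaluating the final circuit therefore takes space $O(s^\alpha)$. Here $\alpha>0$ can be made arbitrarily small. Every language in $\PT$ has uniform circuits of polynomial size, which proves the inclusion. The space hierarchy theorem then gives $\PT\neq\PSPACE$. \qed
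\end{proof}

Taking contrapositives gives the lower bounds. The last two match the exponent in Theorem \ref{thm:upper}.

\begin{corollary}\label{cor:lower}
\begin{enumerate}
\renewcommand{\labelenumi}{(\alph{enumi})}
\item Assume that, for some $\delta>0$, circuits of size $s$ cannot all be reduced to depth $O(s^\delta)$. Then $\rep_{\CS_k}\notin\NC^1$ for every $k>1/\delta$.
\item Assume that for every $\alpha<1$ there is a $c$ such that circuits of depth $d$ and size at most $d^c$ cannot all be reduced to depth $O(d^\alpha)$. Alternatively, assume that some sequence of functions $g^{\diamond N}$ requires depth $N^{2-o(1)}$. Then for every $\gamma<2$, some $\rep_{\CS_k}$ has no circuits of depth $O(\log^\gamma n)$.
\item Assume that for every $\alpha<1$ there is a $c$ such that circuits of depth $d$ and size at most $d^c$ cannot be evaluated in space $O(d^\alpha)$. Then for every $\gamma<2$, some $\rep_{\CS_k}$ is not computable in space $O(\log^\gamma n)$.
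\end{enumerate}
\end{corollary}

\begin{remark}
These assumptions are unproved. The best general depth reduction that we know is the bound $O(s/\log s)$ of Paterson and Valiant \cite{PV}. Thus logarithmic depth for the single system $\CS_2$ would already improve it to $O(s^{1/2+\epsilon})$. Williams evaluates circuits in space $\sqrt s\,(\log s)^{O(1)}$ \cite{Williams}, which gives no saving over the depth $d$ when $s\geq d^2$. The assumption on $g^{\diamond N}$ is what the composition approach of Karchmer, Raz and Wigderson \cite{KRW} predicts for a hardest function $g$. The counterexample of \cite{KK} to a strong form of their conjecture uses functions of logarithmic depth and does not decide it.
\end{remark}

\begin{remark}
Since $\Pi_k$ is factorial, the block-based compression of \cite{Sinya} encodes each block in $\CS_k$ itself. The bounds therefore apply to each block, with $n$ proportional to the block length.
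\end{remark}

\begin{remark}
Map each vertex of $\Gamma_k$ to the ordered list of the ends of its edges. This morphism is primitive, because $\Gamma_k$ is strongly connected and has a loop. It has a fixed point beginning with $q_0$. For $r<B^\ell$, the letter of index $r$ in this fixed point is the end of the path of length $\ell$ and rank $r$ from $q_0$ \cite{DT}. The last command of our scripts keeps the state. Hence Theorems \ref{thm:simulation} and \ref{thm:lower} also hold for computing a letter of these fixed primitive morphic words from its binary index.
\end{remark}

\section{Decompression with one counter}\label{sec:counter}
In $\CS_k$, a write divides the position by a constant greater than $1$, so a chain of writes has logarithmic length. A counter lets a write subtract a chosen number from the position instead. The tape then serves as a delay line.

\begin{theorem}\label{thm:counter}
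There are a deterministic one-counter language $K$ and a set $Y$ of letters such that, for the ANS $\CS$ on $K$, the following problem is $\PT$-complete under logspace reductions: given $x$ in binary, does $\rep_\CS(x)$ end with a letter of $Y$?
\end{theorem}

\begin{proof}
Use \S\ref{sec:scripts} with $k=1$. Take new letters $\zeta_1,\ldots,\zeta_{2B}$, and put $Z_t=\{\zeta_1,\ldots,\zeta_t\}$ and $\zeta=\zeta_B$. For $h\geq1$, choose the side languages
\begin{align*}
W_0&=\{\varepsilon\}\cup Z_{2B}Z_B^*, & W_1&=W_0\setminus\zeta^hZ_B^+,\\
V_0&=\{\varepsilon\}\cup Z_{B/2}Z_B^*, & V_1&=V_0\cup\zeta^hZ_{B/2}Z_B^*.
\end{align*}
They satisfy \eqref{eq:side}, with $\omega_1(j)=0$ for $1\leq j\leq h$ and $\omega_1(j)=B^{j-h}$ for $j>h$. Thus a write from a position $j>h$ goes to $j-h$. Let $L^{(h)}$ be the resulting language $L_{q_0}$. With a new largest letter $\#$, define
\[
K=\bigcup_{h\geq1}\#^hL^{(h)}.
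\]

A deterministic automaton for $K$ counts the letters $\#$, and follows the letters $(q,e)$ in its finite control. It enters a side language at most once. In $W_1$ or $V_1$ it decreases the counter to test for the prefix $\zeta^h$. So one counter suffices. The string $\rep_\CS(x)$ has length $O(n)$. Dynamic programming over states and counter values gives the counts in \eqref{eq:rank}, so its letters can be found one after another in polynomial time.

By \eqref{eq:count}, exactly $B^{t-i}$ strings of $K$ have length $t$ and $i$ letters $\#$, for $1\leq i\leq t$. For $w\in L^{(h)}$ of length $\ell\geq1$, it follows that
\begin{equation}\label{eq:counter}
\val_\CS(\#^hw)=\sum_{t=1}^{h+\ell-1}\sum_{i=1}^tB^{t-i}+\sum_{i=1}^{h-1}B^{h+\ell-i}+\rank_{L^{(h)}}(w).
\end{equation}

We reduce from the circuit value problem \cite{Ladner}. Let $g_1,\ldots,g_h$ be gates, each a constant or the NAND of two earlier gates, with output $g_h$. Arrange $\ell=h(h+1)$ positions in $h$ rows and $h+1$ columns, so that row $r$ and column $i$ give the position $\ell-(r-1)(h+1)-i$. The rows $r<h$ have positions greater than $h$. A write from column $i+1$ of such a row goes to column $i$ of the next row.

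In row $r$, the commands act on the state $(v,m)$ and the tape bit $y$ as follows.
\begin{itemize}
\item In a column $i\leq h$ with $i\neq r$, set $m=y$. If $g_i$ is an operand of $g_r$ and $y=0$, also set $v=2$.
\item In column $r$, set $m$ to the value of $g_r$ if that gate is a constant. Otherwise set $m=1$ if $v=2$, and $m=0$ if not.
\item In column $h+1$, reset the state to $q_0$.
\end{itemize}
In columns $2,\ldots,h+1$ of the rows $r<h$, put $\out(v,m)=m$. No other command writes. The run is proper.

A write uses the state in which its position is reached. So the bit placed in $m$ at column $i\leq h$ appears in column $i$ of the next row. By induction, columns $1,\ldots,r-1$ of row $r$ hold the values of $g_1,\ldots,g_{r-1}$, and column $r$ places the value of $g_r$ in $m$. The run therefore reaches position $0$ with $m$ equal to the value of $g_h$.

Let $Y$ consist of the letters $((v,1),e)$, and let $w$ be the trace. Then $\#^hw$ ends in $Y$ exactly when the circuit outputs $1$. By Lemma \ref{lem:trace} and \eqref{eq:counter}, the number $\val_\CS(\#^hw)$ is computable from the circuit in logarithmic space. \qed
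\end{proof}

Compression for $K$ is in $\NC^2$ by \cite{Huynh}. That theorem thus has no analogue for decompression unless $\PT$ equals uniform $\NC$.

\section{Conclusion}\label{sec:conclusion}
The smaller eigenvalues of an automaton leave the compression ratio unchanged, but they let decompression carry out a computation. For languages of integer growth, depth and space $O(\log^2n)$ suffice (\S\ref{sec:algorithm}). Under the assumptions of Corollary \ref{cor:lower}, no smaller exponent holds throughout this class, even for factorial languages. With one counter, decompression becomes $\PT$-complete (\S\ref{sec:counter}).

We leave open whether unranking is $\NC^2$-hard for some fixed regular language, and whether it is in $\NC$ for every fixed regular language.

\end{document}
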